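\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{{i^*}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\wS}{\widetilde S}

\begin{document}

\title{\bf Extreme Bandits using Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Distribution-free algorithms for extreme bandits rely on robust statistics, which read the sample well below its maximum. We determine how far below it an anytime algorithm has to read. Suppose that at time $t$ the learner sees only the order of the $r_t$ largest rewards, and let $\Lambda(t)=\sum_{s\le t}r_s/s$. We give one algorithm, with no tuning parameter and one bit of feedback per pull, that plays an arm with limiting tail ratio $\rho<1$ to the best arm with probability at most $(1+o(1))/\big((1-\rho+\rho\log\rho)\Lambda(t)\big)$. We prove a matching lower bound of Lai--Robbins type. Knowing only whether each pull sets a new record gives weakly vanishing extremal regret for all continuous, unbounded, finite-mean arms with a dominating tail. Strongly vanishing regret has sharp thresholds. With records alone it is achievable for tails $e^{-x^\beta}$ if and only if $\beta>1/2$. With $r_t=\lceil t^\alpha\rceil$ it is achievable for tails $x^{-\lambda}$ if and only if $\alpha>1/\lambda$. Revealing the values of the top rewards does not change these critical exponents.
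\end{abstract}

\section{Introduction}
In a multi-armed bandit, a learner samples repeatedly from $K$ unknown distributions and must balance learning against earning \citep{LR85}. In an \textit{extreme bandit}, or max $K$-armed bandit, the payoff is the single largest reward \citep{CS05,CV14}. This payoff is a poor source of information: in $t$ pulls the running maximum changes only about $\log t$ times. The distribution-free algorithms with known guarantees therefore steer by robust statistics, namely medians or quantiles of the maxima of subsamples \citep{BLS21,BRK22}. These lie far below the top of the sample. We ask whether this is necessary, and we find the best performance available at each depth below the maximum.

\vspace{0.1in}
\noindent\textbf{Applications}: Often only the top of the sample is observed. A randomized search that prunes every run unable to beat the incumbent reports its improvements and nothing else. An elitist evolutionary search retains a short list of its best solutions, and a public leaderboard shows only the leading entries. In each case, exploiting a good source raises the bar and makes the other sources harder to evaluate.

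\vspace{0.1in}
\noindent\textbf{Related Work}: Parametric and semi-parametric algorithms were given by \citet{CS05}, \citet{CV14} and \citet{ACGS17}. Three distribution-free algorithms are closest to ours.

\textit{ThresholdAscent} \citep{SS06} reads a fixed number of the largest rewards. It was proposed without a guarantee on extremal regret.

\textit{Max-Median} \citep{BLS21} scores arm $k$ by its $\lceil N_k/m\rceil$-th largest reward, where $N_k$ is its number of pulls and $m=\min_kN_k$. The best score belongs to the first arm to collect $\lceil N_k/m\rceil$ entries when the pooled sample is scanned from the top, and this happens within $t/m+1$ entries. With exploration rate $t^{-\alpha}$, the algorithm thus eventually reads to depth $O(t^\alpha)$. Its authors obtain strongly vanishing regret for second-order Pareto arms of index $\lambda$ when $\alpha>1/\lambda$, under a further second-order condition. Reading $\alpha>1/\lambda$ as a condition on depth is the starting point of this paper.

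\textit{QoMax} \citep{BRK22} uses quantiles of batch maxima, motivated by the slow decay of the error in a direct comparison of maxima. It needs little memory, but the values it stores lie deep in the pooled sample. Its anytime version has strongly vanishing regret for exponential tails and weakly vanishing regret for polynomial tails. Under general tail dominance, vanishing regret is proved there only for a known horizon.

The known lower bounds are of a different kind. \citet{NLB16} use instances whose best arm keeps changing with the horizon, and the bound of \citet{ACGS17} concerns two particular algorithms. \citet{AAZ16} study censored bandits with a cumulative payoff and thresholds supplied from outside.

We use several classical ideas. Leaders, challengers and the change of measure come from \citet{LR85}, and exploration governed by an empirical divergence from \citet{HT11}. Conditioning on the occurrence of an exceedance is the device of \citet{Cox72}. From record theory we use the independence of relative ranks \citep{Ren62} and the $F^\alpha$ scheme \citep{Nev01}.

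\vspace{0.1in}
\noindent\textbf{Main Contributions}: We introduce \textit{Quota-Race}, an algorithm that is told only whether each reward entered the current top $r_t$. It does not know $r_t$, the horizon or the tail family. We bound its suboptimal pulls and its extremal regret under tail dominance alone (Theorems~\ref{thm:pulls} and~\ref{thm:regret}). We then prove lower bounds with the same leading constants for consistent policies that see the whole ordered top $r_t$ (Theorem~\ref{thm:lower}). Together these show when robust statistics are needed. They are not needed for weakly vanishing regret, nor for strongly vanishing regret with exponential tails, where records suffice. They are needed for strongly vanishing regret with polynomial tails, where the exponent $1/\lambda$ in the analysis of Max-Median is a barrier for every anytime policy (Section~\ref{sec:tails}).

\section{Extreme Bandit Setting}
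There are $K\ge2$ arms. Arm $k$ has a continuous distribution function $F_k$ with finite mean, and $\bar F_k=1-F_k$ is positive everywhere. At time $t$ the learner pulls arm $I_t$ and earns a fresh draw $X_t$ from $F_{I_t}$. Let $\Mx_t=\max_{s\le t}X_s$, and let $N_k(t)$ count the pulls of arm $k$ up to time $t$.

Throughout, some arm $\opt$ is \textit{tail-dominating}:
\begin{equation}\label{eq:dom}
\rho_k:=\limsup_{x\to\infty}\frac{\bar F_k(x)}{\bar F_\opt(x)}<1\qquad\text{for all }k\ne\opt .
\end{equation}
We write $\underline\rho_k$ for the corresponding lower limit. This is the assumption of \citet{BRK22}. It holds in every case analyzed by \citet{BLS21}, including arms that differ only in their scaling coefficients.

\vspace{0.1in}
\noindent\textbf{Vanishing Extremal Regret.} Let $M(u)$ be the mean of the distribution $F_\opt^u$, so that $M(t)$ is the expected maximum of $t$ pulls of $\opt$. The extremal regret is
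\[
R_t=M(t)-\E\Mx_t .
\]
Following \citet{BLS21}, it vanishes in the \textit{weak} sense if $R_t/M(t)\to0$, and in the \textit{strong} sense if $R_t\to0$. Its natural unit is
\[
a(u)=uM'(u),\qquad\text{and we put}\qquad \bar a(t)=\sup_{2\le u\le t}a(u).
\]
Wasting a small fraction $\eps$ of $t$ pulls costs about $\eps\,a(t)$.

\vspace{0.1in}
\noindent\textbf{Depth.} A \textit{depth} is a sequence of integers $r=(r_t)$ with $1\le r_t\le t$ and $r_t/t\to0$. The \textit{leaderboard} $\mathcal B_t$ lists the times of the $r_t$ largest of $X_1,\dots,X_t$, in decreasing order of reward. Pull $t$ is a \textit{hit} if it appears in $\mathcal B_t$. When $r_t=1$, the hits are the records.

\begin{definition}
A policy has depth $r$ if $I_{t+1}$ is a function of $I_1,\mathcal B_1,\dots,I_t,\mathcal B_t$ and of independent randomization. In particular, it is not told the horizon.
\end{definition}

Such a policy is unaffected by increasing transformations of the rewards. The results are expressed through
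\[
\Lambda(t)=\sum_{s\le t}\frac{r_s}{s},\qquad \Psi(t)=\sum_{s\le t}\frac1{\Lambda(s)},\qquad d(x,y)=x\log\frac xy-x+y,
\]
with $d(0,y)=y$. Here $\Lambda(t)$ is the expected number of hits of a single arm, and $d$ is the relative entropy between Poisson laws. Since $\log(t+1)\le\Lambda(t)\le t$, we always have $\Psi(t)\to\infty$ and $\Psi(t)=O(t/\log t)$.

\section{Quota-Race Algorithm for Extreme Bandits}\label{sec:alg}
The algorithm measures time in hits. A \textit{round} lasts until the next hit, and rounds are grouped into \textit{epochs}. Put
\[
n_j=2^{j^2}\quad(j\ge0),\qquad h_j=\sum_{n=n_{j-1}+1}^{n_j}\frac1n\quad(j\ge1).
\]
In each epoch one arm $\ell$ is the \textit{leader}. Every other arm $k$ is a \textit{challenger} and has a \textit{quota} $q_k$. An epoch is either \textit{routine} or an \textit{audit}.

\begin{algorithm}[h!]
\caption{Quota-Race}\label{alg}
\begin{algorithmic}[1]
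\State \textbf{Initialize}: $\ell=1$. Epoch $1$ is routine, with all quotas equal to $h_1$.
\For{epoch $j=1,2,\dots$}
\State $S_k=0$ for every $k\ne\ell$.
\For{round $n=n_{j-1}+1,\dots,n_j$}
\State $w_k=\min\{1/K,\ q_k/(h_jn)\}$ for $k\ne\ell$, and $w_\ell=1-\sum_{k\ne\ell}w_k$.
\State Pull arms drawn independently from $w$ until a pull is a hit. Let $k$ be its arm.
\State If $k\ne\ell$, add one to $S_k$, and if now $S_k\ge q_k$, declare $k$ the \textit{winner} and leave the inner loop.
\EndFor
\If{epoch $j$ was an audit}
\State The winner, if any, becomes leader. Epoch $j+1$ is routine, with all quotas $h_{j+1}$.
\ElsIf{there was a winner}
\State Epoch $j+1$ is an audit, with all quotas $(j+1)^3$.
\Else
\State Epoch $j+1$ is routine, with $q_k\gets q_k-d(S_k,q_k)+h_{j+1}$ for $k\neq\ell$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textit{Discussion of Algorithm~\ref{alg}:} A challenger as good as the leader would expect about $q_k$ hits in an epoch, so $d(S_k,q_k)$ measures the evidence against it. The quota also acts as a debt. Each epoch adds $h_j$, which is about the growth of $\log n$, and evidence pays the debt off. A challenger with tail ratio $\rho$ pays off a fraction $d(\rho,1)$ per epoch. Its quota therefore settles near $h_j/d(\rho,1)$, and its weight near $1/(d(\rho,1)n)$. Audits are rare, and they make a wrong change of leader very unlikely.

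\begin{theorem}\label{thm:pulls}
Run Algorithm~\ref{alg} at any depth. Almost surely, the leader is eventually $\opt$ and $N_\opt(t)/t\to1$. For every $k\ne\opt$,
\[
\limsup_{t\to\infty}\Lambda(t)\,\Prob(I_t=k)\le\frac1{d(\rho_k,1)},\qquad\text{and hence}\qquad
\limsup_{t\to\infty}\frac{\E N_k(t)}{\Psi(t)}\le\frac1{d(\rho_k,1)} .
\]
\end{theorem}

Theorem~\ref{thm:pulls} controls the percentage of best arm pulls, the criterion advocated by \citet{BLS21}. The next theorem controls the regret, with no regularity assumption on $F_\opt$.

\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg} at any depth. For some $c>0$ and all large $t$,
\[
-e^{-ct}\le R_t\le\frac{\Psi(t)}t\bigg(a(t)\sum_{k\ne\opt}\frac{1-\underline\rho_k}{d(\rho_k,1)}+o\big(\bar a(t)\big)\bigg).
\]
The regret always vanishes in the weak sense. It vanishes in the strong sense if $\bar a(t)\Psi(t)/t\to0$.
\end{theorem}

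The left inequality holds for every policy, even one that knows the distributions and the horizon and sees all rewards. The guarantee therefore also holds against that oracle.

\vspace{0.1in}
\noindent\textbf{Implementation Summary:} The algorithm stores $O(K)$ numbers and spends $O(K)$ operations per pull. At depth one, its feedback is a single comparison with the running maximum. If all rewards are visible, one may choose $r_t=\lceil t/\log(t+2)\rceil$, which gives $\Psi(t)=O(\log^2t)$. By \eqref{eq:abar} below, the regret then vanishes in the strong sense whenever $F_\opt$ has a moment of some order greater than one.

\section{Optimality of Quota-Race}\label{sec:lower}
Call a depth \textit{regular} if it is nondecreasing and regularly varying with some index $\alpha\in[0,1)$. Eventually constant depths and $r_t=\lceil t^\alpha\rceil$ are examples. For a regular depth,
\begin{equation}\label{eq:psi}
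\Psi(t)\sim\frac{t}{(1-\alpha)\Lambda(t)} .
\end{equation}

The lower bounds hold within a small parametric family, which the policy may know. Let $G$ be a continuous distribution function, unbounded above, all of whose positive powers have finite mean. The \textit{proportional family} $\mathcal P(G)$ consists of the instances $F_k=G^{\theta_k}$ with positive $\theta_k$, exactly one of which is largest. Here $\bar F_k\sim\theta_k\bar G$, so $\rho_k=\underline\rho_k=\theta_k/\theta_\opt$. Gumbel arms with a common scale form such a family, as do Fr\'echet arms that differ only in scale.

\begin{definition}
A policy of depth $r$ is efficient if $\E[t-N_\opt(t)]\le t\,\Lambda(t)^{-1+o(1)}$ on every instance of $\mathcal P(G)$.
\end{definition}

This is the analogue of a uniformly good rule in \citet{LR85}. A policy that is not efficient is worse than Algorithm~\ref{alg} by a power of $\Lambda(t)$, on some instance and along some sequence of times.

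\begin{theorem}\label{thm:lower}
Consider an efficient policy of regular depth and an instance in $\mathcal P(G)$. Put $b=1$ if $\alpha>0$, or if $N_\opt(t)/t\to1$ almost surely on this instance. Otherwise put $b=\min_{k\ne\opt}\rho_k$. Then
\[
\limsup_{t\to\infty}\frac{\E N_k(t)}{\Psi(t)}\ge\frac b{d(\rho_k,1)}\quad(k\ne\opt),\qquad
\limsup_{t\to\infty}\frac{t\,R_t}{\Psi(t)\,a(t)}\ge b\sum_{k\ne\opt}\frac{1-\rho_k}{d(\rho_k,1)} .
\]
\end{theorem}

Algorithm~\ref{alg} is efficient and almost surely consistent. It attains the first bound with $b=1$, for every $G$ and every regular depth at once. It attains the second whenever $\bar a(t)=O(a(t))$, which includes exponential-like and polynomial-like arms. To first order, the ordered leaderboard is thus worth no more than the single bit that says whether a pull entered it.

\begin{theorem}\label{thm:dich}
Let the depth be regular.
\begin{enumerate}
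\item Algorithm~\ref{alg} has strongly vanishing regret on every instance with $a(t)/\Lambda(t)\to0$.
\item If the function $a$ of $G$ satisfies $\liminf a(t)/\Lambda(t)>0$, then no policy of this depth has strongly vanishing regret on all of $\mathcal P(G)$.
\end{enumerate}
\end{theorem}

In words, the number of hits must outgrow the scale on which the maximum fluctuates. The second part assumes neither efficiency nor consistency.

\section{Two Tails, Two Thresholds}\label{sec:tails}
The two corollaries below follow from Theorems~\ref{thm:regret} and~\ref{thm:dich}. Each class of tails contains the proportional family of any of its nonnegative members, so both parts of Theorem~\ref{thm:dich} apply.

\subsection{Exponential-like Arms}
Fix $\beta>0$ and suppose that
\begin{equation}\label{eq:exp}
\bar F_k(x)\sim c_k\exp(-\lambda_kx^\beta),\qquad\text{so that}\qquad a(t)\sim\beta^{-1}\lambda_\opt^{-1/\beta}(\log t)^{1/\beta-1}.
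\end{equation}
The exponential-like arms of \citet{BLS21} have $\beta=1$. At constant depth $r_t=\min(r,t)$ we have $\Lambda(t)\sim r\log t$.

\begin{corollary}\label{cor:exp}
Fix a constant depth $r\ge1$. Some policy of this depth has strongly vanishing regret on all instances satisfying \eqref{eq:dom} and \eqref{eq:exp} if and only if $\beta>1/2$. For $\beta=1$, Algorithm~\ref{alg} satisfies
\[
\limsup_{t\to\infty}R_t\log t\le\frac1{r\lambda_\opt}\sum_{k\ne\opt}\frac{1-\rho_k}{1-\rho_k+\rho_k\log\rho_k}.
\]
\end{corollary}

\subsection{Polynomial-like Arms}
Suppose that, with all $\lambda_k>1$ and $\lambda=\lambda_\opt$,
\begin{equation}\label{eq:poly}
\bar F_k(x)\sim c_kx^{-\lambda_k},\qquad\text{so that}\qquad a(t)\sim\lambda^{-1}\Gamma(1-1/\lambda)\,(c_\opt t)^{1/\lambda}.
\end{equation}

\begin{corollary}\label{cor:poly}
Fix $\lambda>1$ and $r_t=\lceil t^\alpha\rceil$ with $0\le\alpha<1$. Some policy of this depth has strongly vanishing regret on all instances satisfying \eqref{eq:dom} and \eqref{eq:poly} if and only if $\alpha>1/\lambda$.
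\end{corollary}

No second-order condition is needed for the positive half.

\subsection{Leaderboards with Values}
The critical exponents do not come from the restriction to comparisons. Let the policy also see the values of the rewards on each leaderboard. At depth one, it then observes exactly its own payoff process $\Mx_t$.

\begin{theorem}\label{thm:values}
Suppose that either
\begin{enumerate}
\item[(i)] $r_t=1$ and $\bar G(x)\sim e^{-x^\beta}$ with $\beta<1/2$, or
\item[(ii)] $r_t=\lceil t^\alpha\rceil$ and $\bar G(x)\sim x^{-\lambda}$ with $0<\alpha<1/\lambda<1$.
\end{enumerate}
Then every anytime policy that sees only the leaderboards and their values has $\limsup_tR_t=\infty$ on some instance of $\mathcal P(G)$.
\end{theorem}

\section{Conclusion}
At depth $r$, a suboptimal arm needs about $d(\rho_k,1)^{-1}\sum_{s\le t}1/\Lambda(s)$ pulls, and one algorithm achieves this at every regular depth from one bit per pull. Records suffice for weakly vanishing regret. Strongly vanishing regret is decided by comparing $a(t)$ with $\Lambda(t)$.

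The results are asymptotic, and at depth one the limits are approached very slowly. The lower bounds do not cover a policy that is told the horizon, since it can explore while the leaderboard is still easy to enter. We leave open the exact constant for slowly varying depths without almost sure consistency, and the critical cases $\beta=1/2$ and $\alpha=1/\lambda$ when values are visible.

\newpage
\noindent\textbf{\LARGE Appendix}
\appendix

\section{Preliminaries}

\subsection{Counting Inequalities}
\begin{lemma}\label{lem:count}
Let $(\mathcal G_i)$ be a filtration and let $A_i\in\mathcal G_{i+1}$. Suppose that the count $S=\sum_i\one_{A_i}$ and its compensator $\wS=\sum_i\Prob(A_i\mid\mathcal G_i)$ are almost surely finite. For $\mu>0$,
\[
\Prob(S\ge s,\ \wS\le\mu)\le e^{-d(s,\mu)}\ \ (s\ge\mu),\qquad
\Prob(S\le s,\ \wS\ge\mu)\le e^{-d(s,\mu)}\ \ (0\le s\le\mu).
\]
The same bounds hold conditionally on $\mathcal G_1$.
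\end{lemma}
\begin{proof}
The inequality $1+p(e^z-1)\le\exp(p(e^z-1))$ and Fatou's lemma give $\E\exp(zS-(e^z-1)\wS)\le1$. Apply Markov's inequality with $e^z=s/\mu$, letting $z\to-\infty$ if $s=0$.
\end{proof}

\subsection{The Scale of the Maximum}
Write $F=F_\opt$ and $y=y(x)=-\log F(x)$. Differentiating $M(u)=\int_0^\infty(1-F^u)\,dx-\int_{-\infty}^0F^u\,dx$ shows that $M$ is concave and that $a(u)=\int uy\,e^{-uy}\,dx$ for $u\ge2$. Use $ze^{-z}\le1-e^{-z}$ for $x\ge0$, and $ze^{-z}\le e^{-z/2}$ for $x<0$. This gives
\begin{equation}\label{eq:abar}
0<a(2)\le\bar a(t)\le M(t)+O(1).
\end{equation}
The second inequality also shows that any range $x\le x_0$ contributes an exponentially small amount to $a(t)$. If $y\sim y_0$ for one of the explicit tails in \eqref{eq:exp} or \eqref{eq:poly}, bound $y$ between $(1\pm\eps)y_0$ beyond some $x_0$ and substitute $z=ty_0(x)$. This gives the stated asymptotics of $a(t)$.

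\subsection{Regular Depths}
We use two facts from \citet[Section 1.5]{BGT87}. By Karamata's theorem, $\Lambda$ is regularly varying with index $\alpha$ and \eqref{eq:psi} holds. By Potter's bounds, for every $\zeta>1$ and $\alpha'\in(\alpha,1)$,
\begin{equation}\label{eq:potter}
r_u\le\zeta\,(u/s)^{\alpha'}r_s\qquad\text{for all large $s$ and all }u\ge s .
\end{equation}

\subsection{Proportional Arms}
Fix an instance of $\mathcal P(G)$. Replacing $G$ by a power of itself, assume that $\theta_\opt=1$, so that $\theta_k=\rho_k$. Given the past and $I_s$, the variable $\xi_s=-\log G(X_s)$ is exponential with rate $\theta_{I_s}$. Large rewards correspond to small $\xi_s$. Put $\Theta_t=\sum_{s\le t}\theta_{I_s}$, and let $\mathcal R_t$ be generated by $I_1,\dots,I_t$ and the complete ranking of $\xi_1,\dots,\xi_t$.

\begin{lemma}\label{lem:spacing}
Consider a policy of depth $r$. Given $\mathcal R_t$, the successive spacings of the ordered sample $0<\xi_{(1)}<\dots<\xi_{(t)}$ are independent and exponential. The first has rate $\Theta_t$, and the $i$-th has rate at least $\Theta_t-i+1$. Consequently, for $t\ge2$,
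\begin{equation}\label{eq:regpull}
R_t\ge\frac{a(t)}t\sum_{k\ne\opt}(1-\rho_k)\,\E N_k(t).
\end{equation}
\end{lemma}
\begin{proof}
The joint density of the arms and values is $\prod_s\theta_{I_s}e^{-\theta_{I_s}\xi_s}$ times a policy factor that depends only on the arms and the ranking. In $\sum_s\theta_{I_s}\xi_s$, the coefficient of the $i$-th spacing is $\Theta_t$ minus the rates of the $i-1$ smallest values. Each rate is at most one, which proves the claim about spacings. In particular, $\Mx_t$ has conditional distribution $G^{\Theta_t}$. By concavity, $\E\Mx_t=\E M(\Theta_t)\le M(t)-M'(t)\,\E[t-\Theta_t]$, which is \eqref{eq:regpull}.
\end{proof}

Let $\kappa_u$ be the $r_u$-th smallest of $\xi_1,\dots,\xi_u$, and put $C_{s,t}=\max_{s\le u\le t}\kappa_u$. Pull $s$ appears on some leaderboard by time $t$ exactly when $\xi_s\le C_{s,t}$. This allows for old rewards that surface when the depth grows. Let $\mathcal D_t$ consist of $I_1,\dots,I_t$, the set of pulls that have appeared, and their values. Define the \textit{exposure} and the number of appearances of arm $k$ by
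\[
W_k(t)=\sum_{s\le t:\,I_s=k}\min(\xi_s,C_{s,t}),\qquad Z_k(t)=\#\{s\le t:\ I_s=k,\ \xi_s\le C_{s,t}\}.
\]

\begin{lemma}\label{lem:lr}
Consider a policy that sees only the leaderboards, possibly with values. If $\theta_k$ is changed from $\rho$ to any $\theta>0$, the likelihood ratio of $\mathcal D_t$ is
\[
\mathcal L_\theta=(\theta/\rho)^{Z_k(t)}\exp\big(-(\theta-\rho)W_k(t)\big).
\]
\end{lemma}
\begin{proof}
Fix a possible value of $\mathcal D_t$, with set of appearances $\mathcal S$. The values on $\mathcal S$ determine all leaderboards and all $\kappa_u$ up to time $t$. The remaining values are compatible with these data exactly when $\xi_s>C_{s,t}$ for every $s\notin\mathcal S$. The density of $\mathcal D_t$ is therefore
\[
\prod_{s\in\mathcal S}\theta_{I_s}e^{-\theta_{I_s}\xi_s}\prod_{s\notin\mathcal S}e^{-\theta_{I_s}C_{s,t}}
\]
times a policy factor that does not depend on the instance.
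\end{proof}

\section{Proofs of Main Results}
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, the depth and fixed auxiliary parameters. Estimates are asserted for all sufficiently large $j$ or $t$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pulls}}]
Let $w_k(t)$ be the weight of arm $k$ at time $t$. We show that for some $p\in(1,2]$ and all $k\ne\opt$,
\begin{equation}\label{eq:Lp}
\Big\|\Big(\Lambda(t)w_k(t)-\frac1{d(\rho_k,1)}\Big)^+\Big\|_p\to0,\qquad
\Big\|\Big(N_k(t)-\frac{\Psi(t)}{d(\rho_k,1)}\Big)^+\Big\|_p=o(\Psi(t)).
\end{equation}

Every round ends almost surely, since every new record is a hit. The sequence $h_j$ increases, and $h_j\sim2j\log2$. Put $L_j=h_1+\dots+h_j$, so that $L_j=\log n_j+O(1)$ and $L_j\le j^2$. Since $0\le d(S,q)\le q$ for $0\le S\le q$, routine quotas lie in $[h_j,L_j]$. Thus $h_j\le q_k\le j^3$ in every epoch $j$.

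It follows that the leader always has weight at least $1/K$, and a challenger in epoch $j$ has weight at least $\min(1/K,1/n_j)$. For large $j$, the challengers have total weight at most $Kj^2/n_{j-1}\to0$. The cap $1/K$ is then inactive, so the weights of challenger $k$ sum to $q_k$ over the rounds of an epoch without a winner, and to at most $q_k$ otherwise.

\medskip\noindent\textit{Step 1: regular epochs.}
Fix $\sigma_k\in(\rho_k,1)$ and put $\sigma=\max_{k\neq\opt}\sigma_k$. Choose $x_0$ with $\bar F_k\le\frac12(\rho_k+\sigma_k)\bar F_\opt$ on $[x_0,\infty)$ for all $k\ne\opt$. Let $\tau_t$ be the $r_t$-th largest of $X_1,\dots,X_{t-1}$, or $-\infty$ if $r_t=t$. Pull $t$ is a hit exactly when $X_t>\tau_t$. Each pull exceeds $x_0$ with conditional probability at least $\min_k\bar F_k(x_0)>0$, and $r_t=o(t)$. A binomial tail bound gives
\begin{equation}\label{eq:burn}
\Prob(\tau_s<x_0\text{ for some }s\ge t)\le e^{-ct}.
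\end{equation}

Call an epoch \textit{regular} if $\tau_s\ge x_0$ throughout it. If epoch $j-1$ lasts fewer than $j^3$ pulls, it has a winner. It then contains at least $h_{j-1}\ge j-1$ challenger pulls among its first $j^3$ pulls. This has probability at most $(Kj^5/n_{j-2})^{j-1}\le e^{-cj^3}$. With \eqref{eq:burn},
\begin{equation}\label{eq:regular}
\Prob(\text{epoch $j$ is not regular})\le e^{-cj^3}.
\end{equation}

Condition on the time $t$ at which a round ends and on everything before $t$. The hit then belongs to arm $k$ with probability
\[
p_k=\frac{w_k\bar F_k(\tau_t)}{\sum_iw_i\bar F_i(\tau_t)}.
\]
Let $\wS_k$ be the sum of $p_k$ over the rounds of an epoch. Lemma~\ref{lem:count} applies to $(S_k,\wS_k)$, conditionally on the history before the epoch. The total challenger weight tends to zero, so in a regular epoch of large index:
\begin{enumerate}
\item[(a)] if $\ell=\opt$, then $p_k\le\sigma_kw_k$, and so $\wS_k\le\sigma_kq_k$, for every challenger $k$;
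\item[(b)] if $\ell\ne\opt$, then $p_\opt\ge w_\opt/\sigma$, and so $\wS_\opt\ge q_\opt/\sigma$ when there is no winner;
\item[(c)] if $\ell\ne\opt$ and the epoch is an audit, then $\wS_k\le\sigma\wS_\opt$ for every other challenger $k$.
\end{enumerate}

\noindent\textit{Step 2: audits select $\opt$.}
Suppose that epoch $j$ is a regular audit and that the next leader is not $\opt$. Put $q=j^3$. Then one of the following holds:
\[
S_\opt<q\ \text{ and }\ \wS_\opt\ge q/\sqrt\sigma;\qquad\text{or, for some challenger $k$,}\quad S_k\ge q\ \text{ and }\ \wS_k\le q\sqrt\sigma .
\]
Indeed, use (a) if $\ell=\opt$. If $\ell\ne\opt$, use (b) when there is no winner and (c) when another challenger wins. By Lemma~\ref{lem:count}, this event has probability at most $e^{-cj^3}$.

\medskip\noindent\textit{Step 3: a wrong leader does not last.}
We show that for some $\eta>0$,
\begin{equation}\label{eq:leader}
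\Prob(\text{some epoch $m\ge j$ has a leader other than $\opt$})\le n_j^{-1-\eta}.
\end{equation}
Let $Q_m$ be the event that epoch $m$ is routine and regular, has no winner, and has a leader other than $\opt$. On $Q_m$, let $q^{(m)}$ be the quota of $\opt$ and put $Y_m=d(S_\opt,q^{(m)})$. Let $\gamma=d(1,1/\sigma)>0$. For $0\le s\le q$,
\[
d(s,q/\sigma)=d(s,q)+s\log\sigma+q(1/\sigma-1)\ge d(s,q)+\gamma q .
\]
The map $s\mapsto d(s,q)$ decreases from $q$ to $0$ on $[0,q]$. Condition on the history before epoch $m$ and write $q=q^{(m)}$. By (b) and Lemma~\ref{lem:count}, the event $Q_m\cap\{Y_m\ge z\}$ has conditional probability at most $e^{-z-\gamma q}$ for $0\le z\le q$. Integrating over $z$, the conditional mean of $e^{Y_m}\one_{Q_m}$ is at most $(1+q)e^{-\gamma q}$, which is at most $e^{-\gamma q/2}$ for large $m$. Hence, for large $i\le j$,
\begin{equation}\label{eq:super}
\E\big[\exp(\Sigma_Y+\gamma\Sigma_q/2)\,\one_{Q_i\cap\dots\cap Q_j}\big]\le1,\qquad
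\Sigma_Y=\sum_{m=i}^jY_m,\quad\Sigma_q=\sum_{m=i}^jq^{(m)}.
\end{equation}

On $Q_i\cap\dots\cap Q_j$, the update rule gives $q^{(m)}\ge L_m-L_{i-1}-\Sigma_Y$ for $i\le m\le j$. Let $B=\lceil4/\gamma\rceil$ and suppose that $j\ge i+B$. One of the last $B$ quotas is at most $\gamma\Sigma_q/4$, so $\Sigma_Y+\gamma\Sigma_q/4\ge L_{j-B}-L_{i-1}$. Also $\Sigma_q\ge L_j-L_{i-1}$. Thus \eqref{eq:super} gives
\begin{equation}\label{eq:quiet}
\Prob(Q_i\cap\dots\cap Q_j)\le\exp\big(-(1+\gamma/4)(L_{j-B}-L_{i-1})\big).
\end{equation}

Choose $\delta,\eta>0$ with $(1+\gamma/4)(1-\delta^2)>1+2\eta$, and take $i=\lceil\delta j\rceil$. By \eqref{eq:regular} and Step 2, outside an event of probability $e^{-cj^3}$, epochs $i,\dots,j-1$ are regular and every audit among them selects $\opt$. If epoch $j$ still has a wrong leader, there was no audit among them, so $Q_i\cap\dots\cap Q_{j-2}$ occurs. Since $L_{j-2-B}-L_{i-1}=(1-\delta^2+o(1))\log n_j$, the bound \eqref{eq:quiet} shows that epoch $j$ has a wrong leader with probability at most $n_j^{-1-2\eta}$. Summing over epochs proves \eqref{eq:leader}. We fix this $\eta$, and the $\sigma_k$ may now be chosen afresh.

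By \eqref{eq:leader}, the leader is almost surely $\opt$ from some time on, so $w_\opt(t)\to1$. The strong law for martingales with bounded increments gives $N_\opt(t)/t\to1$ almost surely.

\medskip\noindent\textit{Step 4: the quotas settle.}
Fix $\eps\in(0,1/3)$. Choose $\rho_k<\sigma_k<s_k<1$ with $1/d(s_k,1)<1/d(\rho_k,1)+\eps$. By (a), Lemma~\ref{lem:count}, \eqref{eq:regular} and \eqref{eq:leader}, with probability at least $1-e^{-cj}$ every epoch $m\in[j/2,j]$ has leader $\opt$ and has $S_k<s_kq_k$ for all challengers. None of these epochs then has a winner. Whether epoch $m$ is routine or an audit, the next quota of $k$ is at most $(1-d(s_k,1))q_k+h_{m+1}$. Iterating from a quota of at most $j^3$ gives
\begin{equation}\label{eq:quota}
\Prob\Big(\text{in epoch $j$, $\ell=\opt$ and }\frac{q_k}{h_j}\le\frac1{d(\rho_k,1)}+\eps\text{ for all }k\ne\opt\Big)\ge1-e^{-cj}.
\end{equation}

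\noindent\textit{Step 5: from rounds to time.}
Realize the rewards so that $\bar F_{I_s}(X_s)=U_s$, where the $U_s$ are independent uniform variables, independent of the algorithm's randomization. Call time $s$ \textit{favorable} if $U_s$ is among the $r_s$ smallest of $U_1,\dots,U_s$. The relative ranks of an i.i.d.\ continuous sequence are independent and uniform \citep{Ren62}. So times are favorable independently, with probabilities $r_s/s$.

If $s$ is favorable, $I_s=\opt$ and $\tau_s\ge x_0$, then pull $s$ is a hit. Otherwise $r_s$ earlier rewards would satisfy $X_u\ge\tau_s\ge X_s$. Each of them would have $U_u=\bar F_{I_u}(X_u)\le\bar F_\opt(X_u)\le U_s$, and $s$ would not be favorable. Moreover, given the whole sequence $U$ and the earlier arms, $I_s=\opt$ has probability $w_\opt(s)$. We apply Lemma~\ref{lem:count} in this filtration to the pulls of $\opt$ at favorable times.

Write $\Lambda=\Lambda(t)$, and let $j$ be the largest integer with $n_{j+2}\le\Lambda$. Then $n_j=\Lambda^{1-o(1)}$ and $n_{j+1}=o(\Lambda)$. Let $t_1$ be the first time with $\Lambda(t_1)\ge n_{j+1}$. By \eqref{eq:burn} and Lemma~\ref{lem:count}, outside an event of probability $e^{-cn_j}$:
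\begin{itemize}
\item $\tau_s\ge x_0$ for all $s>n_j$;
\item at least $n_{j+1}/2$ times in $(n_j,t_1]$ are favorable;
\item at least $(1-\eps)\Lambda$ times in $(t_1,t)$ are favorable.
\end{itemize}

Assume these three facts, and suppose that $t_1$ lies in an epoch of index at most $j$. By time $t_1$, arm $\opt$ has then scored at most $n_j$ hits as leader and at most $j^4$ as challenger. It holds one of these two roles during at least $n_{j+1}/4$ favorable times in $(n_j,t_1]$. The compensator of its pulls at those times is at least $n_{j+1}/(4K)$ in the first case, and at least $n_{j+1}/(4n_j)=2^{2j-1}$ in the second. By Lemma~\ref{lem:count}, this has probability at most $\exp(-c4^j)$, which is smaller than every power of $1/\Lambda$.

Otherwise, all times from $t_1$ on lie in epochs of index greater than $j$. Outside the event in \eqref{eq:leader}, arm $\opt$ then leads with weight at least $1-\eps$. Its pulls at favorable times in $(t_1,t)$ have compensator at least $(1-\eps)^2\Lambda$. So there are at least $(1-3\eps)\Lambda$ hits before $t$, except with probability $e^{-c\Lambda}$. The round index $n$ always exceeds the number of earlier hits. Therefore, outside an event of probability $\Lambda^{-1-\eta/2}$,
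\[
\Lambda\,w_k(t)\le\frac{T_j}{1-3\eps},
\]
where $T_j$ is the supremum of $q_k/h_m$ over the epochs $m>j$ in which $k$ is a challenger.

\medskip\noindent\textit{Step 6: conclusion.}
Take $1<p<\min(2,1+\eta/2)$. The exceptional event contributes at most $\Lambda^{1-(1+\eta/2)/p}\to0$ to the $L^p$ norm of $\Lambda w_k(t)$. By \eqref{eq:quota},
\[
\big\|\big(T_j-1/d(\rho_k,1)-\eps\big)^+\big\|_p\le\sum_{m>j}m^3e^{-cm/p}\to0 .
\]
Letting $\eps\to0$ proves the first part of \eqref{eq:Lp}. By Minkowski's inequality, the second part holds with $\sum_{s\le t}w_k(s)$ in place of $N_k(t)$. The difference between these two is a martingale with second moment at most $\sum_{s\le t}\E w_k(s)=O(\Psi(t))$. Since $\Psi(t)\to\infty$, \eqref{eq:Lp} follows. It implies the theorem because $\Prob(I_t=k)=\E w_k(t)$.
\end{proof}

\vspace{0.1in}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:regret}}]
Write $F=F_\opt$, $y=-\log F$, $\bar a=\bar a(t)$ and $\psi=\Psi(t)/t$. Then $1/t\le\psi=O(1/\log t)$. Fix $\eps>0$, and put $\theta_\opt=1$ and $\theta_k=(\underline\rho_k-\eps)^+$ for $k\ne\opt$. Choose $x_0$ such that $1/2\le F\le F_k\le F^{\theta_k}$ on $[x_0,\infty)$ for all $k$. We have
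\[
R_t=\int\big(\Prob(\Mx_t\le x)-F(x)^t\big)\,dx .
\]
Under any policy, both terms are at most $\max_kF_k(x)^t$, so the range $x<x_0$ contributes at most $e^{-ct}$ in absolute value. For $x\ge x_0$ the integrand is nonnegative. This proves the left inequality for every policy.

For the right inequality, put
\[
D=\sum_{k\ne\opt}(1-\theta_k)N_k(t),\qquad D_0=\Psi(t)\sum_{k\ne\opt}\frac{1-\theta_k}{d(\rho_k,1)} .
\]
By \eqref{eq:Lp}, $\|(D-D_0)^+\|_p=o(t\psi)$ and $\Prob(D>t/2)=O(\psi^p)$.

Fix $x\ge x_0$ and let $A=\{\Mx_t\le x\}$. The products $\prod_{s\le u}\one\{X_s\le x\}F(x)^{-\theta_{I_s}}$ form a supermartingale, so $\E[\one_AF^{D-t}]\le1$. This gives both $\Prob(A,\,D\le t/2)\le F^{t/2}$ and $\E[\one_AF^{(D-D_0)^+}]\le F^{t-D_0}$. Use $1-F^z\le\min(1,zy)$, split according to whether $D\le t/2$, and apply H\"older's inequality with $p'=p/(p-1)$:
\begin{equation}\label{eq:three}
\Prob(A)-F^t\le\big(F^{t-D_0}-F^t\big)+\|(D-D_0)^+\|_p\;yF^{t/(2p')}+\min(1,ty)\,\Prob(A,\,D>t/2).
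\end{equation}
We integrate the three terms over $x\ge x_0$. Let $g(u)=\int_{x_0}^\infty yF^u\,dx$. This function decreases, $g(0)<\infty$, and $g(u)\le a(u)/u\le\bar a/u$ for $2\le u\le t$.

The first term contributes at most $D_0\,g(t-D_0)$. Since $D_0\le t/4$ and $ye^{-ty/4}\le4/t$,
\[
g(t-D_0)-g(t)\le D_0\int_{x_0}^\infty y^2F^{3t/4}\,dx\le\frac{4D_0}t\,g(t/2)=o(\bar a/t).
\]
Its contribution is therefore at most $D_0\,a(t)/t+o(\psi\bar a)$. The second term contributes $o(t\psi)\,g(t/(2p'))=o(\psi\bar a)$.

For the third term, let $H$ be the event that $\opt$ leads in every epoch with $n_j>\psi^{-3}$. By \eqref{eq:leader}, $\Prob(H^c)\le\psi^3$. On $H$, arm $\opt$ has weight at least $\psi^3$ at all times. Since $\bar F\ge y/2$,
\[
\Prob(A\cap H)\le(1-\psi^3\bar F)^t\le F^{t\psi^3/2}.
\]
Choose $\delta\in(0,1)$ with $p(1-\delta)>1$. The inequality $\min(u,v)\le u^{1-\delta}v^\delta$ gives
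\[
\Prob(A,\,D>t/2)\le\psi^3+C\psi^{p(1-\delta)}F^{\delta t\psi^3/2}.
\]
For $0\le v\le t$, the inequality $\min(1,z)\le2(1-e^{-z})$ gives
\[
\int_{x_0}^\infty\min(1,ty)F^v\,dx\le2\int_v^{v+t}g(u)\,du\le C\bar a\Big(1+\log\frac t{\max(v,2)}\Big).
\]
Apply this with $v=0$ and with $v=\delta t\psi^3/2$. The third term contributes at most
\[
C\bar a\big(\psi^3\log t+\psi^{p(1-\delta)}\log(1/\psi)\big)=o(\psi\bar a).
\]
Adding the contributions and letting $\eps\to0$ proves the upper bound. Weakly vanishing regret follows from \eqref{eq:abar}, because $\psi\to0$ and $M(t)\to\infty$.
\end{proof}

\vspace{0.1in}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Normalize $\theta_\opt=1$. If $\alpha>0$, efficiency, Markov's inequality and the Borel--Cantelli lemma along $t=2^m$ give $N_\opt(t)/t\to1$ almost surely. Fix $b'\in(0,b)$ and $\eps\in(0,1)$. In every case there is then a $u_0$ for which
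\[
H=\{\Theta_u\ge b'u\text{ for all }u\ge u_0\}
\]
has probability at least $1-\eps/4$. Fix $k\ne\opt$, write $\rho=\rho_k$, and put
\[
J_k(t)=\sum_{s\le t}\frac{r_s}s\,\Prob(I_s=k).
\]

\noindent\textit{Step 1: bounding the exposure.}
We claim that for all large $s$,
\begin{equation}\label{eq:expo}
\E\Big[\one\{I_s=k\}\,\one_H\,\sup_{u\ge s}\kappa_u\Big]\le(1+\eps)\frac{r_s}{b's}\,\Prob(I_s=k).
\end{equation}
If $r$ is bounded, it is eventually constant and the supremum equals $\kappa_s$. By Lemma~\ref{lem:spacing}, $\E[\kappa_s\mid\mathcal R_s]\le r_s/(b's-r_s)$ on $\{\Theta_s\ge b's\}$, and \eqref{eq:expo} follows.

Suppose that $r_s\to\infty$. Choose $\zeta>1$ with $\zeta^4<1+\eps$, and put $u_m=\lceil\zeta^ms\rceil$ for $m\ge0$. Let $V_m$ be the $r_{u_{m+1}}$-th smallest of $\xi_1,\dots,\xi_{u_m}$. Then $\kappa_u\le V_m$ for $u_m\le u\le u_{m+1}$. By \eqref{eq:potter}, for large $s$ and all $m$,
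\[
0<\mu_m:=\frac{r_{u_{m+1}}}{b'u_m-r_{u_{m+1}}}\le\zeta^{4-m(1-\alpha')}\frac{r_s}{b's}.
\]
On $\{\Theta_{u_m}\ge b'u_m\}$, Lemma~\ref{lem:spacing} shows that, given $\mathcal R_{u_m}$, the variable $V_m$ has mean at most $\mu_m$ and standard deviation at most $\mu_m/\sqrt{r_s}$. The event $\{I_s=k\}$ belongs to $\mathcal R_{u_m}$, and
\[
\sup_{u\ge s}\kappa_u\le\sup_m\mu_m+\sum_m(V_m-\mu_m)^+ .
\]
So the left side of \eqref{eq:expo} is at most $\zeta^4(1+C/\sqrt{r_s})\,\frac{r_s}{b's}\,\Prob(I_s=k)$. This proves the claim.

Each of the finitely many remaining terms of $W_k(t)$ has mean at most $1/\rho$. Hence $\E[W_k(t)\one_H]\le C+(1+\eps)J_k(t)/b'$. By Markov's inequality, with probability at least $3\eps/4$,
\begin{equation}\label{eq:Wsmall}
W_k(t)\le\frac{C+(1+\eps)J_k(t)/b'}{1-\eps}=:w .
\end{equation}

\noindent\textit{Step 2: change of measure.}
Apply Lemma~\ref{lem:lr} with $\theta=\rho e^{-\eps}$. The likelihood ratio has mean one, and $(1-e^{-\eps})/\eps\ge1-\eps$. By Markov's inequality, with probability at least $1-\eps/4$,
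\begin{equation}\label{eq:Zlarge}
Z_k(t)\ge(1-\eps)\rho\,W_k(t)-C .
\end{equation}
By efficiency, $\Prob(N_k(t)>t/2)\le\eps/4$ for large $t$. Let $A$ be the event that \eqref{eq:Wsmall} and \eqref{eq:Zlarge} hold and that $N_k(t)\le t/2$. It is determined by $\mathcal D_t$, and $\Prob(A)\ge\eps/4$.

Now let $\Prob'$ denote the instance with $\theta_k=\theta>1$, in which $k$ is the best arm. On $A$, Lemma~\ref{lem:lr} gives
\[
\log\mathcal L_\theta\ge-\big(d(\rho,\theta)+\eps\rho\log(\theta/\rho)\big)w-C .
\]
Efficiency on the new instance gives $\E[\mathcal L_\theta\one_A]=\Prob'(A)\le\Lambda(t)^{-1+o(1)}$. Hence
\[
\big(d(\rho,\theta)+\eps\rho\log(\theta/\rho)\big)w\ge(1-o(1))\log\Lambda(t).
\]
Divide by $\log\Lambda(t)$ and let $t\to\infty$. Then let $\eps\to0$, $\theta\downarrow1$ and $b'\uparrow b$, to obtain
\begin{equation}\label{eq:J}
\liminf_{t\to\infty}\frac{J_k(t)}{\log\Lambda(t)}\ge\frac b{d(\rho_k,1)} .
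\end{equation}

\noindent\textit{Step 3: summation by parts.}
Let $v_k\ge0$ for $k\ne\opt$, and let $v>\limsup_t\sum_kv_k\E N_k(t)/\Psi(t)$. Then $\sum_kv_k\E N_k(t)\le v\Psi(t)+C$ for all $t$. The sequence $g_s=\sup_{u\ge s}r_u/u$ is nonincreasing, and $g_s\sim r_s/s$ by \eqref{eq:potter}. Summation by parts gives
\[
\sum_kv_kJ_k(t)\le Cg_1+v\sum_{s\le t}\frac{g_s}{\Lambda(s)}=(v+o(1))\log\Lambda(t).
\]
By \eqref{eq:J}, $v\ge b\sum_kv_k/d(\rho_k,1)$. Taking a single nonzero $v_k$ proves the first bound. Taking $v_k=1-\rho_k$ and using \eqref{eq:regpull} proves the second.
\end{proof}

\vspace{0.1in}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dich}}]
Since $M'$ decreases, $a(\lceil u\rceil)/2\le a(u)\le2a(\lfloor u\rfloor)$ for $u\ge2$. If $a(t)=o(\Lambda(t))$, then $\bar a(t)=o(\Lambda(t))$, because $\Lambda$ increases to infinity. The first part now follows from Theorem~\ref{thm:regret} and \eqref{eq:psi}.

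For the second part, an instance with best arm $G^\theta$ has scale function $a(\theta t)$, where $a$ is that of $G$. Since $\Lambda$ is regularly varying, the hypothesis holds on every instance of $\mathcal P(G)$. If $R_t\to0$ on all of them, then \eqref{eq:regpull} gives $\E N_k(t)=o(t/\Lambda(t))$ for every suboptimal arm of every instance. The policy is then efficient and has $\E N_k(t)=o(\Psi(t))$. This contradicts Theorem~\ref{thm:lower}.
\end{proof}

\vspace{0.1in}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:values}}]
Suppose that the regret is bounded on each instance of $\mathcal P(G)$. We first show that, on each instance, every suboptimal arm has finite total exposure $W_k(\infty)=\lim_tW_k(t)$ almost surely.

Normalize $\theta_\opt=1$, and write $F=F_\opt$, $y=-\log F$ and $m_s=\min_{u\le s}\xi_u$. Put $\Mx_0=-\infty$. Telescoping, and using $F^\theta-F\ge(1-\theta)yF$,
\[
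\Prob(\Mx_t\le x)-F^t=\sum_{s\le t}F^{t-s}\,\E\big[\one\{\Mx_{s-1}\le x\}(F^{\theta_{I_s}}-F)\big]
\ge c\,yF^t\sum_{s\le t}\Prob(\Mx_{s-1}\le x,\ I_s\ne\opt).
\]
In the $s$-th term, integrate only over those $x$ with $y(x)<z:=\min(m_{s-1},1/t)$. There $\Mx_{s-1}\le x$ and $F^t\ge1/e$. For both tails, direct integration shows that $\int_{y<z}y\,dx$ is asymptotic to a constant multiple of $z\,a(1/z)$ as $z\to0$. Also $a$ is asymptotic to an increasing function, so the integral is at least $cz\,a(t)$. Bounded regret therefore implies
\[
\E\sum_{t/2<s\le t}\one\{I_s\ne\opt\}\min(m_{s-1},1/s)\le\frac C{a(t)} .
\]
In case (i), put $f_s=(\log s)^\eps$ with $0<\eps<1/\beta-2$. In case (ii), put $f_s=s^{\alpha+\eps}$ with $0<\eps<1/\lambda-\alpha$. In both cases $\sum_if_{2^i}/a(2^i)<\infty$, so
\begin{equation}\label{eq:finite}
\sum_{s\ge2}f_s\,\one\{I_s\ne\opt\}\min(m_{s-1},1/s)<\infty\qquad\text{almost surely}.
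\end{equation}

Next we check that, almost surely for all large $s$,
\begin{equation}\label{eq:kappa}
\sup_{u\ge s}\kappa_u\le f_s\min(m_{s-1},1/s).
\end{equation}
In case (i), the left side is at most $m_{s-1}$. We have $\Prob(m_t>f_t/(2t))\le e^{-cf_t}$, which is summable along $t=2^i$, so eventually $m_{s-1}\le f_s/s$. In case (ii), a binomial tail bound and the Borel--Cantelli lemma give $\kappa_u\le Cu^{\alpha-1}$ eventually. Since $\sum_u\Prob(\xi_u<u^{-1-\eps/2})<\infty$, we also have $m_{s-1}\ge s^{-1-\eps/2}$ eventually. This proves \eqref{eq:kappa}. With \eqref{eq:finite}, it gives $W_k(\infty)<\infty$ almost surely for every $k\ne\opt$.

Fix an instance and a suboptimal arm $k$, and choose $w$ with $\Prob(W_k(\infty)\le w)\ge1/2$. Let $\Prob'$ denote the instance with $\theta_k=2$. By Lemma~\ref{lem:lr}, $\mathcal L_2\ge e^{-2W_k(t)}$. Since $W_k(t)$ is nondecreasing in $t$, it follows that $\Prob'(W_k(\infty)\le w)\ge e^{-2w}/2$. Under $\Prob'$ all other arms are suboptimal, so they have finite exposure almost surely; renormalizing the rates only multiplies exposures by a constant. With positive $\Prob'$-probability, therefore,
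\[
\sum_sm_s\le\sum_iW_i(\infty)<\infty .
\]
Under $\Prob'$, the conditional probability of a record at time $s+1$ is at most $2m_s$. By the conditional Borel--Cantelli lemma, on this event there are almost surely only finitely many records. Then $m_s$ is eventually a positive constant, which contradicts $\sum_sm_s<\infty$.
\end{proof}

\end{document}
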